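# Online Query Pricing with Bounded Arbitrage across Time: A Staircase of Regret Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data lose value over time, an early answer to a query is at least as good as a late one. A broker therefore creates arbitrage by charging more for a query than was asked for earlier queries that contain it. We study how much of this arbitrage is needed to learn prices. Valuations are noiseless, linear in $n$ nonnegative features, and scaled by an unknown non-increasing discount. Feedback is binary, and no quote may exceed $\alpha$ times the total price of earlier queries that cover it. Among regret bounds polynomial in $n$, we determine the optimal exponent of the horizon $T$ for every growth rate of $\alpha$. For randomized mechanisms it is $1-1/L$, where $L\ge2$ is the least integer with $\alpha=\Omega(n^{1/(2L)})$, and it is $1$ if no such integer exists. The exponent thus steps through $\frac12,\frac23,\frac34,\dots$ as $\alpha$ falls past $n^{1/4},n^{1/6},\dots$. For deterministic mechanisms it jumps from $\frac12$ to $1$ at $\alpha\asymp\sqrt n$. One mechanism, Ladder, attains all the upper bounds. We do not bound its running time.**

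***Index Terms*—data pricing, arbitrage, time-discounting valuation, minimax regret**

## I. Introduction

A data broker seldom knows what its buyers will pay. Fu et al. [1] study a broker that prices a stream of queries and sees only whether each price is accepted. A query with feature vector $x_t$ is worth $d(t)\,x_t^\top\theta^*$, where both the market value $\theta^*$ and the discount $d(t)$ are unknown. Their mechanism Pride learns by moving prices up and down.

Queries differ from most goods in that they contain one another. Suppose that the broker sells a whole accommodation table for one dollar on Monday, as an experiment, and asks a hundred dollars for one of its columns on Friday. The Friday buyer pays much more for less data, and the data are older. Offline query pricing excludes such comparisons by requiring *arbitrage-freeness* [2]–[4]. Pride does not exclude them. Its first ellipsoid is centered at the origin, so its first quote is zero whatever the query is.

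We therefore ask: *how much arbitrage across time must a broker tolerate in order to learn?* There are two difficulties. First, one quote far below the valuation limits the price of every contained query for the rest of the horizon. Second, a broker that avoids this risk by quoting high learns very little from each rejection when there are many attributes.

We answer the question with a mechanism named Ladder. When it is uncertain about a query, it draws the quote from $L$ prices spaced by the tolerance $\alpha$. Each price is much more likely than the one below it. Whenever a price would be dangerously low, the next one up would be an informative sale, and informative sales cannot occur often. A ladder that spans a factor of order $\sqrt n$ suffices for learning. Our contributions are as follows.

- We prove that Ladder has regret $\mathrm{poly}(n)\,T^{1-1/L}\ln T$ for each fixed $L\ge2$ when $\alpha=\Omega(n^{1/(2L)})$ and $n$ is large.
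- We prove that no randomized mechanism has a better exponent among bounds polynomial in $n$. Each threshold on $\alpha$ is sharp up to constant factors (Table I).
- We show that randomization is essential. A deterministic mechanism with $\alpha=o(\sqrt n)$ has no regret bound $\mathrm{poly}(n)\,T^\gamma$ with $\gamma<1$.

These results assume noiseless valuations and one discount shared by all attributes. The exponents describe guarantees that are uniform in $n$, rather than the limit $T\to\infty$ for a fixed $n$.

TABLE I. OPTIMAL REGRET EXPONENT FOR TOLERANCE $\alpha=n^a$

| Range of $a$ | Randomized | Deterministic |
|---|---|---|
| $a\ge 1/2$ | $1/2$ | $1/2$ |
| $1/4\le a<1/2$ | $1/2$ | $1$ |
| $1/6\le a<1/4$ | $2/3$ | $1$ |
| $\frac1{2L}\le a<\frac1{2L-2}$, $L\ge4$ | $1-1/L$ | $1$ |
| $a=0$ | $1$ | $1$ |

Section II reviews earlier work, and Section III sets up the problem. Section IV states the main theorem, and Section V describes Ladder. Sections VI and VII prove the upper and lower bounds. Section VIII concludes.

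## II. Related Work

Studies of *arbitrage-free query pricing* [2]–[4] design one pricing function that respects containment and combination of queries. In particular, Chawla et al. [4] maximize revenue over such functions when the valuations are known. They do not learn from purchase decisions.

Studies of *online feature-based pricing* [5]–[7] learn a fixed linear valuation with unrestricted prices. Moving scalar values are treated in [8]. For discounted valuations, Fu et al. [1] state a regret bound with leading terms $T/K+K^3\sqrt{T\ln T}$, where $K$ is the number of discount candidates. The strongest applicable result we know is due to Feng and Rezaeimoghadam [9]. Their deterministic algorithm has regret $O((n^2+n^{3/2}\sqrt{TV})\ln^2T)$ for unit features and a parameter of total variation $V$. None of these works limits arbitrage between rounds. We find the least order of tolerance at which exponent $1/2$ survives, and the optimal exponent below it.

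In *markdown pricing*, the price of a single product may never rise. Jia et al. [10] obtain a hierarchy of regret rates indexed by the complexity of a family of random demands. Our hierarchy arises without noise, from the number of attributes.

We also borrow several *techniques*. The factor $\sqrt n$ is familiar from approximating and learning valuations [11], [12]. Lemma 4 combines ellipsoidal rounding [13] with the tensor-power argument of [14]. Our lower bounds use the polynomial set systems of [15]. Paying for information with a small probability goes back to apple tasting [16]. Our tracking module uses log-concave density updates [17] and an optimistic tilt [18]. The main new ingredients are the ladder and the tiered instance that matches it.

## III. Problem Formulation

**Market.** We use the valuation model of [1] with its usage-volume features. The dataset has $n$ attributes. A query is represented by $x\in[0,1]^n$, where $x_i$ is the fraction of attribute $i$ that it retrieves. Let $\Theta=\{\theta\in\mathbb R^n_{\ge0}:\|\theta\|_1\le1\}$.

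*Definition 1:* (**Instance and regret**). An instance consists of a market value $\theta^*\in\Theta$, a discount $1\ge d(1)\ge\dots\ge d(T)\ge0$, and queries $x_1,\dots,x_T$, all fixed in advance. Write $\phi_t=d(t)\theta^*$ and $v_t=x_t^\top\phi_t\in[0,1]$. In round $t$ the broker sees $x_t$, quotes $p_t\ge0$, and learns whether $p_t\le v_t$. The regret is
$$R(T)=\sum_{t=1}^T\big(v_t-p_t\mathbb 1\{p_t\le v_t\}\big).$$

**Arbitrage across time.** The dataset is fixed and its value only falls, so earlier answers can replace later ones. We compare each quote with earlier quotes only, which leaves the broker free to lower prices.

*Definition 2:* (**$\alpha$-arbitrage-freeness**). Let $\alpha\ge1$. A mechanism is $\alpha$-arbitrage-free if, almost surely on every instance,
$$x_t\le\sum_{j=1}^J x_{t_j}\quad\Longrightarrow\quad p_t\le\alpha\sum_{j=1}^Jp_{t_j}\tag{1}$$
for all $t$ and all $t_1,\dots,t_J<t$. Vectors are compared coordinatewise, and indices may repeat.

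The ideal prices $p_t=v_t$ satisfy Eq. 1 with $\alpha=1$, so any cost of the constraint is due to learning. We treat Eq. 1 as a requirement on the broker and do not model buyers who time their purchases.

*Definition 3:* (**Regret exponent**). Let $\mathrm{Reg}(n,T,\alpha)$ be the infimum, over randomized $\alpha$-arbitrage-free mechanisms that know $n,T,\alpha$, of the worst-case expected regret. Given a sequence $\alpha_n\ge1$, let $\gamma_{\rm rand}$ be the infimum of those $\gamma\ge0$ for which some integer $A$ satisfies
$$\mathrm{Reg}(n,T,\alpha_n)\le n^AT^\gamma\quad\text{for all }n\ge A,\ T\ge2.\tag{2}$$
Define $\gamma_{\rm det}$ in the same way for deterministic mechanisms.

The problem is to determine both exponents. They are at most $1$, since quoting zero satisfies Eq. 1. We write $\alpha_n=\Omega(f(n))$ to mean $\liminf_n\alpha_n/f(n)>0$.

## IV. Solution Overview

*Theorem 1:* (**The staircase**). Let $L^*$ be the least integer $L\ge2$ with $\alpha_n=\Omega(n^{1/(2L)})$, or $\infty$ if there is none. Then
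$$\gamma_{\rm rand}=1-\frac1{L^*},\qquad\gamma_{\rm det}=\begin{cases}1/2&\text{if }\alpha_n=\Omega(\sqrt n),\\1&\text{otherwise.}\end{cases}$$

The proof is completed in Section VII-C.

Call a price *safe* in round $t$ if it is at least $v_t/\alpha$. Ladder aims to keep all its prices safe with high probability. It has four modules:

1. *Knowledge set update* maintains a valid upper bound $h$ on the current valuation.
2. *Value tracking* supplies accurate prices when $h$ is close to the typical value in the knowledge set.
3. *Randomized probing* handles the other queries, using prices as low as $h/\alpha^L$.
4. The *arbitrage guard* enforces Eq. 1 on every run, including runs with an unsafe price.

In a probing round, each price is less likely than the one above it by a factor $q$. Up to polynomial factors in $n$ and $\ln T$, learning takes $q^{-(L-1)}$ such rounds, and an unsafe price occurs with probability at most $q$. Balancing $q^{-(L-1)}$ against $qT$ gives the exponent $1-1/L$.

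## V. Online Query Pricing Mechanism

Let $n\ge4$, $T\ge2$ and $\alpha\ge8$, and let $L\ge1$ be an integer. Set $\zeta=1/(8nT)$ and $q=T^{-1/L}$. The first three modules produce a *proposal* $\hat p_t$, which the guard turns into a quote.

### A. Knowledge Set Update

Start with $\mathcal K_1=(1+\zeta)\Theta$. After the proposal is answered, set
$$\mathcal K_{t+1}=\begin{cases}\{\phi\in\mathcal K_t:x_t^\top\phi\le\hat p_t+\zeta\}&\text{on rejection},\\ \{u\phi:u\in[0,1],\ \phi\in\mathcal K_t,\ x_t^\top\phi\ge\hat p_t\}&\text{on acceptance}.\end{cases}\tag{3}$$
The factor $u$ accounts for all future discounts. With correct answers, these sets are compact, convex and nested, and they contain the origin.

In round $t$, let $h=\max_{\phi\in\mathcal K_t}x_t^\top\phi$. If $h\le1/T$, the round is *idle* and the proposal is $h$. Otherwise define the upper quartile $y$ by
$$\mathrm{vol}\{\phi\in\mathcal K_t:x_t^\top\phi\ge y\}=\tfrac14\mathrm{vol}\,\mathcal K_t .$$
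The round is *trading* if $y>h/4$ and *probing* if $y\le h/4$.

### B. Value Tracking

The tracker keeps a probability density $\rho$ relative to the uniform distribution on $\Theta$, initially $\rho\equiv1$. Let $\sigma=\sqrt{n/T}$ and $\lambda=24n/\sigma$.

Given a query $x$, let $\mu$ be the mean of $\rho$ and let $Y(\theta)=x^\top(\theta-\mu)$. The tracker suggests the price $\ell=\max\{0,x^\top\mu-\sigma\}$. After an answer, it chooses a function $g$ and a number $\kappa$:

- (a) On rejection, $g=-(Y/\sigma+1)_+$ and $\kappa=1/\sigma$.
- (b) On acceptance with $\Pr_\rho(Y\le-2\sigma)\ge e^{-2}$, $g=-(-Y/\sigma-1)_+$ and $\kappa=1/\sigma$.
- (c) On any other acceptance, $g=Y$ and $\kappa=1$.

The new density is proportional to $(\rho e^g)^{\lambda/(\lambda+\kappa)}$.

In a trading round the proposal is $\max\{\ell,h/8\}$. If $\ell\ge h/8$ or the proposal is accepted, the answer is also correct for $\ell$, and the tracker is updated. In all other rounds the tracker is unchanged.

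### C. Randomized Probing

In a probing round, let
$$m=(1+1/n)\,y,\qquad b=\max\{m,\ h/\alpha^L\}.$$
The proposal is $b\alpha^i$, where the *rung* $i\in\{0,\dots,L-1\}$ is drawn with probability $\pi_i$ proportional to $q^{L-1-i}$. Thus
$$\pi_i=q\,\pi_{i+1},\qquad 1/\pi_0\le L\,T^{1-1/L}.\tag{4}$$
For $L=1$ there is one rung, and the mechanism is deterministic.

### D. Arbitrage Guard

The guard computes the cap
$$c_t=\max\{x_t^\top\theta:\ \theta\in\Theta,\ x_s^\top\theta\le\alpha p_s\text{ for all }s<t\}\tag{5}$$
and quotes $p_t=\min\{\hat p_t,c_t\}$. If $\hat p_t>c_t$, it reports a rejection to the other modules. Otherwise it reports the buyer's answer. If the knowledge set ever has zero volume, all later proposals are zero.

**Algorithm 1: Ladder**

```
Input: n, T, tolerance α, number of rungs L
1  K ← (1+ζ)Θ; start the tracker
2  for t = 1, ..., T do
3      receive x_t and compute h
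4      if h ≤ 1/T then proposal ← h                  // idle
5      else if y > h/4 then proposal ← max{ℓ, h/8}   // trading
6      else draw i from π; proposal ← b·α^i          // probing
7      quote min{proposal, c_t}; get the guard's report
8      update K by Eq. 3
9      if trading and (ℓ ≥ h/8 or the report is "accept") then
10         update the tracker
```

## VI. Theoretical Analysis

Call round $t$ *live* if $d(t)\ge1/T$. The live rounds come first, and the others lose at most $1$ in total. In the *ideal run*, the proposals are posted directly, without the guard. Let $\hat R$ be its regret over the live rounds, and let $U$ be the event that one of its live proposals is unsafe.

### A. The Guard and the Tracker

*Lemma 1:* Ladder is $\alpha$-arbitrage-free, and $\mathbb E R(T)\le1+\mathbb E\hat R+T\Pr(U)$.

*Proof.* Let $\theta$ attain Eq. 5. If $x_t\le\sum_jx_{t_j}$ with all $t_j<t$, then
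$$p_t\le x_t^\top\theta\le\sum_jx_{t_j}^\top\theta\le\alpha\sum_jp_{t_j}.$$

Now give the real and ideal runs the same coins, and suppose that $U$ fails. We show by induction over the live rounds that the proposals agree and the quotes are safe.

If all earlier quotes are safe, then $x_s^\top\phi_t\le v_s\le\alpha p_s$ for $s<t$. So $\phi_t$ is feasible in Eq. 5, and $c_t\ge v_t$. A proposal above $c_t$ would therefore be rejected, and the guard's report is correct. The quote $\min\{\hat p_t,c_t\}$ is safe and earns at least as much as the proposal. This completes the induction. On $U$, the regret is at most $T$. □

The next lemma uses two standard facts about a log-concave density [19]. Every closed half-space containing its mean has probability at least $1/e$. Also, every linear functional has a log-concave distribution function.

*Lemma 2:* On any subsequence of rounds, if the tracker receives correct answers, its suggestions have regret $O(\sqrt{nT})$.

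*Proof.* Each $g$ is concave and $\kappa$-Lipschitz in $\|\cdot\|_1$. By induction, $\ln\rho$ is concave and $\lambda$-Lipschitz. Since $\rho\le1$ somewhere and $\Theta$ has diameter $2$, we always have $\ln\rho\le2\lambda$.

Let $f$ be a continuous log-concave density on $\Theta$ with maximum $f(o)$, and let $0<\beta\le1$. Integrating $f(o+\beta(\theta-o))\ge f(\theta)^\beta f(o)^{1-\beta}$ gives $\beta^{-n}\ge f(o)^{1-\beta}\int f^\beta$. Hence $f^\beta/\int f^\beta\ge\beta^nf$ pointwise.

Apply this with $f\propto\rho e^g$ and $\beta=\lambda/(\lambda+\kappa)$. One update raises $\ln\rho(\phi_t)$ by at least
$$g(\phi_t)-\ln\mathbb E_\rho e^g-\kappa\sigma/24.\tag{6}$$
Let $r_t\in[0,1]$ be the regret of the suggestion.

In cases (a) and (b), the answer implies $g(\phi_t)=0$. Moreover $g\le0$ everywhere, and $g\le-1$ with probability at least $e^{-2}$. Since $e^{-2}(1-e^{-1})>1/12$, Eq. 6 is at least $1/24$.

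In case (c), the distribution function $F$ of $Y$ satisfies $F(0)\ge e^{-1}$ and $F(-2\sigma)<e^{-2}$. Log-concavity gives $F(-z)\le e^{-1-z/(2\sigma)}$ for $z\ge2\sigma$. As $\mathbb EY=0$,
$$\mathbb E|Y|=2\int_0^\infty F(-z)\,dz\le4\sigma(1+e^{-2})\le5\sigma .$$
Since $|Y|\le1$, we get $\mathbb Ee^Y\le1+\mathbb EY^2\le1+5\sigma$. Also $r_t\le Y(\phi_t)+\sigma$. So Eq. 6 is at least $r_t-7\sigma$.

In every case the gain is at least $r_t/24-7\sigma$. The path of $\phi_t$ has length at most $1$, so its movement lowers $\ln\rho(\phi_t)$ by at most $\lambda$ in total. Therefore $\sum r_t\le24(3\lambda+7\sigma T)=O(\sqrt{nT})$. □

### B. Progress of the Knowledge Set

The next two lemmas concern the live rounds of the ideal run. A round is *shrinking* if it removes at least a fraction $1/(4e)$ of the volume of the knowledge set.

*Lemma 3:* We have $\phi_t\in\mathcal K_t$, and hence $v_t\le h$. There are at most $B_1=4en\ln(16nT^2)$ shrinking rounds. Each of the following outcomes makes a round shrinking:

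1. a rejection at $h/8$ in a trading round;
2. an acceptance at a price of at least $m$ in a probing round;
3. a rejection at $m$ in a probing round.

*Proof.* We claim that $\mathcal K_t$ and $\mathcal K_{t+1}$ both contain $S_t=d(t)(\theta^*+\zeta\Theta)$. Clearly $S_1\subseteq\mathcal K_1$. Every $\phi\in S_t$ satisfies $v_t\le x_t^\top\phi\le v_t+\zeta$, so it survives Eq. 3. As $\mathcal K_{t+1}$ is convex and contains the origin, it also contains $S_{t+1}$. This proves the claim.

After any live round, the volume is thus at least $(\zeta/(2T))^n\,\mathrm{vol}\,\mathcal K_1$. The bound $B_1$ follows.

In a round that is not idle, $\zeta<h/(8n)$. For outcome 1, we have $h/8+\zeta<h/4<y$, so at least a quarter of the volume is removed.

For outcome 2, put $\omega=n/(n+1)$, so that $1/e\le\omega^n\le1/2$. A point of $\mathcal K_{t+1}\setminus\omega\mathcal K_{t+1}$ has the form $u\phi$ with $u>\omega$ and $x_t^\top\phi\ge m$. Its value on $x_t$ is at least $\omega m=y$. Hence
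$$(1-\omega^n)\,\mathrm{vol}\,\mathcal K_{t+1}\le\tfrac14\mathrm{vol}\,\mathcal K_t,$$
and the volume is at least halved.

For outcome 3, let $\phi^\circ\in\mathcal K_t$ attain $h$. Apply the map $\phi\mapsto\omega\phi+(1-\omega)\phi^\circ$ to $\{\phi\in\mathcal K_t:x_t^\top\phi\ge y\}$. The image lies in $\mathcal K_t$ and has relative volume at least $1/(4e)$. Since $y\le h/4$, the values on the image exceed $m$ by at least
$$\frac{h-y}{n+1}-\frac yn\ge\frac{3h}{8n}-\frac h{4n}>\zeta.$$
So the whole image is removed. □

A rejection at $h/\alpha^L$ may remove very little volume, so we count such rejections separately. Write $h_t$ for the value of $h$ in round $t$. Fix an integer $1\le k\le n$ and let $\Lambda=7\sqrt{n/k}$. Round $t$ is a *deep cut* if $h_t>1/T$ and $x_t^\top\phi\le h_t/\Lambda$ on $\mathcal K_{t+1}$.

*Lemma 4:* There are at most $B_2=2n^k(1+k\ln 2n)(1+n\log_22T)$ deep cuts.

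*Proof.* Let $w_i$ be the least integer power of two that is at least both $1/T$ and $\max_{\phi\in\mathcal K_t}\phi_i$. It lies in $[1/T,2]$ and never increases. So time splits into at most $1+n\log_22T$ intervals on which the vector $w$ is constant.

Fix one interval and number its deep cuts $1,\dots,M$. If cut $j$ occurs in round $t$ and $\phi^\circ\in\mathcal K_t$ attains $h_t$, define
$$a_j=(w_ix_{t,i}/h_t)_{i\le n},\qquad z_j=(\phi^\circ_i/w_i)_{i\le n}.$$
Then $z_j\in[0,1]^n$. Also $a_j\in[0,2]^n$, because both $x_{t,i}\max_{\mathcal K_t}\phi_i$ and $x_{t,i}/T$ are at most $h_t$. By nesting,
$$a_j^\top z_j=1,\qquad 0\le a_j^\top z_l\le1/\Lambda\quad(j<l).$$

The tensor powers $\bar a_j=a_j^{\otimes k}$ and $\bar z_j=z_j^{\otimes k}$ lie in the space of symmetric tensors. Its dimension is $D=\binom{n+k-1}k\le\min\{n^k,(2en/k)^k\}$. Since $2e^3<49$, we have $e^2\Lambda^{-2k}\le1/D$. On this space define
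$$V_1=n^{-k}I,\qquad V_{j+1}=(1-1/D)V_j+e^2\bar a_j\bar a_j^\top .$$

Induction on $j$ gives $\bar z_l^\top V_j\bar z_l\le1$ for $j\le l$. Since $\bar a_j^\top\bar z_j=1$, the Cauchy–Schwarz inequality gives $\bar a_j^\top V_j^{-1}\bar a_j\ge1$. By the matrix determinant lemma,
$$\det V_{j+1}\ge(1-1/D)^{D-1}e^2\det V_j\ge e\det V_j .$$

On the other hand, $\|\bar a_j\|^2\le(4n)^k$ implies $\mathrm{tr}\,V_j\le De^2(4n)^k$ for every $j$. The inequality of arithmetic and geometric means then gives
$$e^Mn^{-kD}\le\det V_{M+1}\le\big(e^2(4n)^k\big)^D.$$
Thus $M\le2D(1+k\ln2n)$. Summing over the intervals completes the proof. □

### C. Regret Upper Bound of Ladder

*Theorem 2:* (**Upper bound**). For $n\ge4$, $T\ge2$, $\alpha\ge8$ and any integer $L\ge1$, Ladder is $\alpha$-arbitrage-free and satisfies
$$\mathbb ER(T)\le O\big(\sqrt{nT}+Ln\ln(nT)\,T^{1-1/L}\big)+2\alpha^{-L}T.\tag{7}$$
If also $\alpha^L\ge14\sqrt{n/k}$ for an integer $1\le k\le n$, then
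$$\mathbb ER(T)=O\big(\sqrt{nT}+Lk\,n^{k+1}\ln n\,\ln T\cdot T^{1-1/L}\big).\tag{8}$$
The implied constants are absolute.

*Proof.* By Lemma 1, it suffices to study the live rounds of the ideal run.

*Unsafe proposals.* Idle and trading proposals are safe, because $v_t\le h$ and $\alpha\ge8$. In a probing round, rung $i$ is unsafe only if $v_t>b\alpha^{i+1}$. As $v_t\le h\le b\alpha^L$, rung $i+1$ then exists and would be accepted. By Eq. 4,
$$\Pr(\text{unsafe}\mid\text{past})\le q\Pr(\text{accepted}\mid\text{past}).$$
By Lemma 3, at most $B_1$ probing proposals are accepted. Summing over the rounds gives $\Pr(U)\le qB_1$, so $T\Pr(U)\le B_1T^{1-1/L}$.

*Idle and trading rounds.* Idle rounds lose at most $1$ in total. A trading round that updates the tracker loses no more than the tracker's suggestion. By Lemma 2, these rounds lose $O(\sqrt{nT})$. Every other trading round is a rejection at $h/8$, so there are at most $B_1$ of them.

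*Probing rounds.* A probing round has type I if $v_t\ge b$ or $b=m$, and type II otherwise. The type is determined before the rung is drawn.

In a type I round, drawing rung $0$ makes the round shrinking, by Lemma 3. So the expected number of these rounds is at most $B_1/\pi_0$.

In a type II round, $v_t<b=h/\alpha^L$. Its loss is below $2\alpha^{-L}$. Together with Eq. 4, this proves Eq. 7.

Under the additional hypothesis, drawing rung $0$ in a type II round is a deep cut. Indeed, for $n\ge4$,
$$b+\zeta\le h\Big(\alpha^{-L}+\frac1{8n}\Big)\le\frac h\Lambda .$$
So the expected number of type II rounds is at most $B_2/\pi_0$, which proves Eq. 8. □

## VII. Lower Bounds

The instances in the first two subsections have $d\equiv1$ and queries in $\{0,1\}^n$, which we identify with sets of attributes. We use only one consequence of Eq. 1: a subset of a query sold earlier at price $p$ costs at most $\alpha p$.

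Let $Q$ be a prime power and let $1\le k\le Q$. A *block* is a set of $Q^2$ attributes indexed by $\mathbb F_Q^2$. A *curve* is the graph of a polynomial of degree less than $k$. There are $Q^k$ curves. Each has $Q$ points, and two distinct curves share fewer than $k$ points. We also use one *base* attribute outside the blocks. All remaining attributes have value zero.

### A. Deterministic Mechanisms

*Theorem 3:* Suppose that $Q^2+1\le n$, $4k\alpha\le Q$ and $T\le Q^k$. Then every deterministic $\alpha$-arbitrage-free mechanism has worst-case regret at least $(T-1)/(5\alpha)$.

*Proof.* Measure money in units of $1/(1+4\alpha)$. The base has value $1$. In a single block, each point of a secret curve has value $4\alpha/Q$, and the other points have value zero. The base together with a curve is then worth $1+4\alpha$ if the curve is the secret. Otherwise it is worth between $1$ and $2$.

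Simulate the mechanism on $T$ such queries with distinct curves, answering every quote with a rejection. Let $\tau$ be the first round with a quote of at most $2$, or $T$ if there is none. Make the curve of round $\tau$ the secret, and repeat that query from round $\tau$ onward.

On this instance the quotes before $\tau$ are indeed rejected, and each loses at least $1$. If $\tau<T$, every quote from round $\tau$ onward is at most $2\alpha$ and also loses at least $1$. The total loss is at least $T-1$ units. □

### B. Randomized Mechanisms

A randomized broker can hide the rounds in which it quotes low. To defeat this, we use $L$ tiers of secrets with geometrically increasing values. Each tier has several blocks, so that earlier rejections rarely certify that a new query is cheap.

*Theorem 4:* (**Tiered lower bound**). Let $L,r,k\ge1$ be integers, and put $s=rL+1$ and $C=sL+1$. Let $Q$ be a prime power with $CQ^2\le n$ and $k(2C\alpha)^L\le Q$. For every integer $P$ with $2C\le P\le Q^{k/s}$, and $T=P^{r(L+1)+1}$,
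$$\mathrm{Reg}(n,T,\alpha)\ge\frac{P^{rL}}{8C^2Q}.$$

*Proof.* Put $\Gamma=2C\alpha$, $u_j=P^{rj}$ for $0\le j\le L$, and $W=u_L$.

*The instance.* For $1\le j\le L$, tier $j$ consists of $s$ blocks, and all $sL$ blocks are disjoint. Fix a family $\mathcal S_j$ of $Pu_j$ curves. This is possible because $Pu_L=P^s\le Q^k$. Each block of tier $j$ receives an independent uniform secret from $\mathcal S_j$.

The base has value $1$. Each point of a secret in tier $j$ has value $\Gamma^j/Q$, and all other points have value zero. The total value is $Z=1+s\sum_{j=1}^L\Gamma^j\le CQ$. We measure money in units of $1/Z$, so that $\theta^*\in\Theta$.

Each of the first $W$ queries consists of the base and one curve in every block. These curves are drawn independently and uniformly from the corresponding families. Then one block is chosen uniformly and independently, and every remaining query is the secret of that block. It suffices to bound the average regret with the mechanism's coins fixed.

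*Levels.* A query *matches* a block if its curve there is the secret. A matched block of tier $j$ contributes $\Gamma^j$ to the valuation. An unmatched block contributes at most $k\Gamma^L/Q\le1$.

The *level* of a price $p$ is the least $j\in\{0,\dots,L-1\}$ with $p\le C\Gamma^j$, or $L$ if there is none. Two facts hold in the first $W$ rounds.

- (F1) A price of level $j\ge1$ is rejected if the query matches no block in tiers $j,\dots,L$. The valuation is then at most $1+sL\Gamma^{j-1}\le C\Gamma^{j-1}$.
- (F2) Suppose that a price has level at most $j<L$ and the query matches a block of tier $j+1$. The query is sold, and every later quote for that block's secret is at most $\alpha C\Gamma^j=\Gamma^{j+1}/2$. Each such quote loses at least $1$. We say that the block has *leaked*.

*The all-rejection run.* Simulate the first $W$ rounds, answering every quote with a rejection. Let $l_t$ be the level of quote $t$. It depends only on $x_1,\dots,x_t$. Define
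$$N_j(t)=\#\{t'\le t:l_{t'}\le j\},\qquad\tau=\min\{t:N_j(t)=u_j\text{ for some }0\le j\le L\}.$$
Since $N_L(t)=t$, we have $\tau\le W$.

A curve is *tested before round $t$* in a block of tier $j$ if it appeared there in some round $t'<t$ with $l_{t'}\le j$. For $t\le\tau$, fewer than $u_j$ curves are tested in such a block. This is less than a fraction $1/P$ of $\mathcal S_j$.

The event $t\le\tau$ and the tested sets depend only on $x_1,\dots,x_{t-1}$. So the probability that $t\le\tau$ and all $s$ curves of $x_t$ in some tier are already tested is at most $LP^{-s}$. The sum over $t\le W$ is at most $L/P\le1/2$.

Thus, with probability at least $1/2$, every query up to round $\tau$ has an untested curve in every tier. Fix such a sequence of $W$ queries. The secrets remain independent and uniform.

For $t\le\tau$, let $E_t$ be the event that no block's secret is tested before round $t$. Then $\Pr(E_t)\ge1-sL/P\ge1/2$. All quotes before round $t$ have level at least $1$, because $u_0=1$. By (F1) and induction, on $E_t$ the real buyers reject all of them. The real quote in round $t$ then equals the simulated one.

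*Case $\tau=W$.* On $E_W$ there are $W-1$ rejections, each losing at least $1$. The expected loss is at least $W/4$.

*Case $\tau<W$.* Then $N_j(\tau)=u_j$ for some $j<L$. Consider the $u_j$ rounds $t\le\tau$ with $l_t\le j$. For each, choose a block of tier $j+1$ in which the curve of $x_t$ is untested. Let $H_t$ be the event that this curve is the block's secret and that $E_t$ holds.

Given the first condition, $E_t$ depends only on the other secrets. Hence $\Pr(H_t)\ge1/(2Pu_{j+1})$. On $H_t$ a secret becomes tested in round $t$, so the events $H_t$ are disjoint. By (F2), each causes a leak. A leak therefore occurs with probability at least
$$\frac{u_j}{2Pu_{j+1}}=\frac1{2P^{r+1}} .$$
The last $T-W\ge T/2$ rounds use a leaked block with conditional probability at least $1/(sL)$. The expected loss is at least $T/(4sLP^{r+1})=W/(4sL)$.

Averaging over the queries, the loss is at least $W/(8sL)$ units. Dividing by $Z\le CQ$ proves the theorem. □

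The choice $d\equiv1$ is not essential. Suppose that $d$ is known and stays in $[c,1]$ for a constant $c>0$. Dividing each quote by $d(t)$ turns an $\alpha$-arbitrage-free mechanism into an $(\alpha/c)$-arbitrage-free one for $d\equiv1$. The regret grows by a factor of at most $1/c$.

### C. Proof of the Staircase

The unknown discount alone forces exponent $1/2$. The next lemma adapts the moving-value lower bounds of [8], [9] to decreasing values.

*Lemma 5:* Every randomized mechanism has worst-case expected regret at least $\lfloor\sqrt T\rfloor/4$.

*Proof.* Let $J=\lfloor\sqrt T\rfloor$ and repeat one query with $x^\top\theta^*=1$. Divide the first $J^2$ rounds into $J$ periods of length $J$. In period $j$, set $d=1-(j-1+\xi_j)/(2J)$, where the $\xi_j$ are independent fair bits. Keep $d$ constant afterward. This discount is non-increasing and at least $1/2$.

Fix the coins and the earlier bits, and let $a=1-(j-1)/(2J)$. Suppose that the run with $\xi_j=0$ quotes a price in $(a-1/(2J),a]$ during period $j$. The run with $\xi_j=1$ agrees with it up to the first such quote, and loses at least $1/2$ there. If there is no such quote, the run with $\xi_j=0$ loses at least $1/(2J)$ in each of the $J$ rounds. So each period loses at least $1/4$ in expectation. □

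*Proof of Theorem 1.* Suppose that $\alpha_n^L\ge c\sqrt n$ for some $c>0$ and all large $n$. Take $k=\lceil196/c^2\rceil$. For large $n$, the hypotheses of Eq. 8 hold. For $L\ge2$ this gives $\gamma_{\rm rand}\le1-1/L$. For $L=1$ it gives $\gamma_{\rm det}\le1/2$. By Lemma 5, both exponents are always at least $1/2$.

Next suppose that $\liminf\alpha_n^L/\sqrt n=0$, and that Eq. 2 holds for some $A$ and some $\gamma<L/(L+1)$. Choose $r$ so large that
$$\gamma\,\big(r(L+1)+1\big)\le rL-1 .$$
Define $s$ and $C$ as in Theorem 4. Let $Q$ be the largest power of two with $CQ^2\le n$, so that $n<4CQ^2$. Set $P=Q^{2A+2}$ and $k=s(2A+2)$.

The numbers $k$ and $C$ do not depend on $n$, so the hypotheses of Theorem 4 hold for infinitely many $n$. For these $n$,
$$\frac{P^{rL}}{8C^2Q}\le n^AP^{rL-1},\qquad\text{and hence}\qquad Q\le8C^2(4C)^A .$$
This fails for large $n$. Therefore $\gamma_{\rm rand}\ge L/(L+1)$. Take $L=L^*-1$ if $3\le L^*<\infty$, and let $L\to\infty$ if $L^*=\infty$. The case $L^*=2$ is covered by Lemma 5.

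Finally, suppose that $\liminf\alpha_n/\sqrt n=0$. Let $Q$ be the largest power of two with $Q^2<n$. For every fixed $k$, Theorem 3 applies with $T=Q^k$ for infinitely many $n$, and gives regret at least $T/(10Q)$. This contradicts the deterministic version of Eq. 2 once $k(1-\gamma)>2A+1$. Hence $\gamma_{\rm det}=1$. □

At constant tolerance both exponents equal $1$, but randomization still shortens learning considerably.

*Corollary 1:* (**Constant tolerance**). Fix $\alpha\ge8$ and $\varepsilon\in(0,1)$, and let $L=\lceil\log_\alpha(4/\varepsilon)\rceil$. For all sufficiently large $n$, Ladder has expected regret at most $\varepsilon T$ whenever $T\ge n^{L+1}$. In contrast, every deterministic $\alpha$-arbitrage-free mechanism has worst-case regret at least $T/(10\alpha)$ whenever $2\le T\le\exp(c_\alpha\sqrt n\ln n)$, where $c_\alpha>0$ depends only on $\alpha$.

*Proof.* The last term of Eq. 7 is at most $\varepsilon T/2$. The other terms are $o(T)$ as $n\to\infty$, uniformly over $T\ge n^{L+1}$. For the second statement, apply Theorem 3 with the largest power of two $Q<\sqrt n$ and $k=\lfloor Q/(4\alpha)\rfloor$. □

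## VIII. Conclusion

We determined how the tolerance for arbitrage across time controls the regret exponent of noiseless, time-discounted query pricing, among bounds polynomial in the number of attributes. A randomized broker keeps exponent $1/2$ exactly when the tolerance is $\Omega(n^{1/4})$, and the exponent rises in discrete steps below that point. A deterministic broker needs tolerance $\Omega(\sqrt n)$ for any exponent below $1$.

Two questions remain open. Ladder uses exact volumes and integrals, and we have not analyzed a sampling implementation. Lemma 3 also relies on the common discount of [1], which moves the market value along a ray. We do not know whether the staircase survives when each attribute decays at its own rate.
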